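\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ch}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Group buying with private valuations:\\truthful, budget balanced and stable mechanisms for large markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group buying, those who gain from a volume discount can subsidize those who are needed to trigger it. Coviello, Chen and Franceschetti showed that such subsidies stabilize efficient allocations under bundle discounts, and left open what can be done when buyers may lie. We answer this question, in the worst case, for large markets with arbitrary valuations.

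Suppose that an allocation earns discounts worth $R$ that would survive if all demands were divided by $k$, and that it costs the buyers $K$ to leave their favorite choices at base prices. Let $\beta(k)$ be the positive root of $\beta=1-e^{-k\beta}$. We construct a randomized mechanism that uses no prior, is truthful in expectation in dominant strategies, and is exactly budget balanced and stable in every realization. Its expected gain over base prices is at least $R-K/\beta(k)-\eps DN$, simultaneously for all allocations and all $k\ge1+\eps$. Here $D$ bounds the discount of a single buyer, and the number $N$ of buyers is at least $(M^c/\eps)^{O(1)}$ for $M$ vendors and $c$ item types. The result extends to all monotone price schedules if demands have a further slack of $\eps N$.

The factor $1/\beta(k)$ is optimal for every $k>1$, even among Bayesian mechanisms that know the prior. This agreement between Bayesian and dominant strategy mechanisms holds only in the worst case. With two item types, some discounts that uniform rebates finance with room to spare are triggered with exponentially small probability by every anonymous mechanism that is truthful, budget balanced and stable.
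\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a market where several vendors sell several types of items, and lower their prices when demand reaches given thresholds. Reaching a threshold may require buyers who would rather shop elsewhere. A platform can attract them with subsidies paid out of the discount. For discounts on bundles, Coviello, Chen and Franceschetti~\cite{ccf} proved that every efficient allocation can be sustained in this way, provided that valuations are known. They also observed that a buyer can obtain a larger subsidy by exaggerating her reluctance, and left incentive compatibility open.

The difficulty is serious. If a discount needs everybody, it is a public project with voluntary participation, and private information can block such a project in a large population~\cite{mp}. Often, however, there are more potential participants than the threshold requires, so that they compete for the subsidies. We ask how much of the gain from group buying this competition restores.

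As an example, take many buyers and one vendor, who cuts her price by one dollar if half of them purchase. Suppose that a buyer must receive $\rho$ dollars, on average, to purchase at the base price. With known valuations the discount can be financed whenever $\rho<1$. Our results show that with private valuations the corresponding limit is $0.7968\ldots$, the positive root of $\beta=1-e^{-2\beta}$. The same limit governs markets with many vendors and items, where a buyer has a private value for every combination of them.

Such markets present an obstacle that the example does not. A mechanism that never runs a deficit must sometimes call a deal off. A buyer who prefers one role in the deal may then claim to prefer another, in order to keep the deal alive. It is not enough to make these situations rare, because incentive constraints carry their effect to distant valuation profiles. Most of this paper is devoted to overcoming this obstacle.

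\paragraph*{Summary of results}
Section~\ref{sec:model} describes the model. A mechanism is \emph{admissible} if it is truthful in expectation in dominant strategies, and if each of its outcomes is exactly budget balanced and stable in the sense of~\cite{ccf}. The gain of an allocation $\mu$ over base prices is $R(\mu)-K(\mu)$, the total discount minus the total regret of the buyers. We write $R_k(\mu)$ for the part of the discount that survives when demands are divided by $k$.

Section~\ref{sec:existence} presents the main result (Theorem~\ref{thm:main}). Consider a market with bundle discounts of at most $D$ and with $N\ge(M^c/\eps)^{O(1)}$ buyers. There is an admissible mechanism whose expected gain, at every valuation profile, is at least
$$
\sup_{\mu,\;k\ge1+\eps}\left\{R_k(\mu)-\frac{K(\mu)}{\beta(k)}\right\}-\eps DN .
$$
With an additive slack $\eps N$ in demand, this holds for arbitrary monotone price schedules. The factor $1/\beta(k)$ is about $1.255$, $1.063$ and $1.007$ for $k=2,3,5$, and it tends to one exponentially fast.

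Two impossibility results complement the theorem. First, the factor cannot be lowered for any $k>1$, even with one vendor, one item, a known prior and Bayesian incentives (Theorem~\ref{thm:lower}). Second, with two items there are populations that uniform rebates serve with slack in both demand and budget, but that no anonymous admissible mechanism can serve (Theorem~\ref{thm:gap}). Hence there is no general way to make an approximately truthful and balanced mechanism exact at a small cost, even in large markets.

Section~\ref{sec:scheme} contains the construction behind Theorem~\ref{thm:main}. A deal goes ahead with a probability that rises gradually from zero to one. Along the way, the influence of one buyer on this probability ranges from decisive to negligible. We give a menu for each level of influence, and prove that the same constant $\beta(k)$ finances all of them (Lemma~\ref{lem:rebates}).

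\paragraph*{Related work}
Lu and Boutilier~\cite{lb} studied stable subsidies for a single item sold by several vendors. The model of~\cite{ccf} adds bundles, and its authors proposed the general schedules that we use. The stability results of both papers take valuations as given.

Strategic reports are central to cost sharing. Moulin and Shenker~\cite{ms} treat agents with one private value. The closest earlier result for multidimensional valuations is the potential mechanism of Dobzinski and Ovadia~\cite{do}, which combines VCG with the potential of Hart and Mas-Colell. It is deterministic and covers the cost in markets of any size, but it may overcharge. For a unit discount with threshold $\tau$, the potential of the discount with $n$ buyers is $(n-\tau+1)^+$. If all regrets equal $\rho$ and $N=k\tau$, that mechanism therefore triggers the discount only if $\rho\le1-1/k+1/N$. In large markets we replace this limit by the optimal one, $\beta(k)\approx1-e^{-k}$.

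Our lower bound follows the tradition of Mailath and Postlewaite~\cite{mp}, and uses the payment formula of Myerson~\cite{myerson}. Xi and Xie~\cite{xx} give positive results for public goods with one-dimensional types, slowly growing cost and an ex ante budget. Azevedo and Budish~\cite{ab} relax truthfulness in large markets, whereas we keep it exact. Measuring the cost of incentives by additional competition is an idea of Bulow and Klemperer~\cite{bk}.

Paying reluctant buyers is a form of procurement. Anari, Goel and Nikzad~\cite{agn} found the optimal ratio $1-1/e$ for large procurement markets with a fixed budget, additive value and one-dimensional costs. Rubinstein and Zhao~\cite{rz} refined this result using random prices and sampling. The integral that produces $\beta(k)$ is akin to the logarithmic rule of~\cite{agn} and to the random prices of Bergemann and Schlag~\cite{bs}. Our problem differs in that costs are multidimensional, and the budget exists only if several quotas are met at once.

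We also borrow three standard tools: choosing offers from a random sample~\cite{bbhm}, reaching consensus by random rounding~\cite{gh}, and balancing the budget through one excluded agent~\cite{faltings}.

\section{The model}
\label{sec:model}

There are a set $\B$ of $N$ buyers, a set $\mathcal S$ of $M$ nonstrategic vendors, and $c$ item types. One vendor is a null vendor, who stands for not buying. A \emph{choice} $j\in\Ch=\mathcal S^c$ names a vendor for each item type, and we let $J=M^c$. An \emph{allocation} is a map $\mu:\B\to\Ch$. Its demand array $n(\mu)$ lists the number $n^i(s)$ of buyers who get item $i$ from vendor $s$.

\paragraph*{Price schedules}
Vendor $s$ has a base price for each item. Under demand $n(s)=(n^1(s),\ldots,n^c(s))$ she sells a set $x$ of items at price $p_s(n(s),x)\ge0$. We assume that schedules are \emph{monotone}: this price is nonincreasing in $n(s)$, and is at most the sum of the base prices of the items in $x$. Schedules are \emph{local} if, in addition, $p_s(n(s),x)$ depends only on the demands for the items in $x$. The bundle discounts of~\cite{ccf}, where only the set of all $c$ items is discounted, are local.

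Let $p^0(j)$ be the total base price of choice $j$. Under demand $n$ its market price is $p^0(j)-d_j(n)$, where the discount $d_j(n)$ is nonnegative and nondecreasing in $n$. Let $D>0$ be an upper bound on all $d_j(n)$. For a real array $z$ we set $d_j(z)=d_j(\lfloor z^+\rfloor)$, coordinate by coordinate.

\paragraph*{Utility and regret}
Buyer $b$ has a private valuation $v_b:\Ch\to\mathbb R_{\ge0}$, which vanishes on buying nothing and is otherwise arbitrary. She is risk neutral, and her utility is value minus price. On her own she can obtain $u_b^*=\max_j\{v_b(j)-p^0(j)\}$. Her \emph{regret} for choice $j$ is
$$
r_{bj}=u_b^*-\bigl(v_b(j)-p^0(j)\bigr)\ge0 .
$$
We write $r_b=(r_{bj})_{j\in\Ch}$. A choice with zero regret is a \emph{favorite} of $b$.

\paragraph*{Social welfare}
The total discount and the total regret of an allocation are
$$
R(\mu)=\sum_b d_{\mu(b)}(n(\mu)),\qquad K(\mu)=\sum_b r_{b\mu(b)} .
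$$
The sum of the buyers' utilities at market prices is $\sum_bu_b^*+G(\mu)$, where $G(\mu)=R(\mu)-K(\mu)$ is the \emph{gain}. We state all guarantees for the gain, so that a mechanism receives no credit for what buyers achieve alone.

\paragraph*{Slack}
For $k>1$ and $\eps\ge0$, let
$$
R_{k,\eps}(\mu)=\sum_b d_{\mu(b)}\Bigl(\frac{n(\mu)}{k}-\eps N\mathbf 1\Bigr),\qquad R_k(\mu)=R_{k,0}(\mu).
$$
Thus $R_k$ counts the discounts whose thresholds are met $k$ times over. Define $\beta=\beta(k)\in(0,1)$ by $\beta=1-e^{-k\beta}$, or equivalently by
\begin{equation}
\label{eq:beta}
k=\frac1\beta\ln\frac1{1-\beta}=1+\frac\beta2+\frac{\beta^2}3+\cdots .
\end{equation}
The series shows that $\beta(k)$ is increasing and $2$-Lipschitz, and that $\beta(k)>1-1/k$.

\paragraph*{Mechanisms}
A mechanism knows the schedules. It maps reported valuations to a random allocation $\mu$ and random prices $p_b$. A price is negative if the subsidy exceeds the market price.

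\begin{definition}
A mechanism is \emph{admissible} if it has the following three properties.
\begin{itemize}
\item \emph{Truthfulness.} Whatever the others report, each buyer maximizes her expected utility by reporting her valuation.
\item \emph{Budget balance.} For all reports and in every realization, $\sum_bp_b$ equals the sum of the market prices under $\mu$.
\item \emph{Stability.} For all reports and in every realization, $v_b(\mu(b))-p_b\ge u_b^*$ for every $b$, according to the reported valuations.
\end{itemize}
\end{definition}
The last property is the stability notion of~\cite{ccf}. Together with budget balance, it implies that $G(\mu)\ge0$ in every realization.

\section{Existence of admissible mechanisms with an optimal guarantee}
\label{sec:existence}

The main result says that private information costs no more than multiplying thresholds by $k$ and regrets by $1/\beta(k)$.

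\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $0<\eps\le1/2$, and consider a market with monotone schedules and $N\ge(M^c/\eps)^{C_0}$ buyers. There is an admissible mechanism whose gain $G$ satisfies, at every valuation profile,
$$
\E\,G\;\ge\;R_{k,\eps}(\mu)-\frac{K(\mu)}{\beta(k)}-\eps DN
$$
for every allocation $\mu$ and every $k\ge1+\eps$. If the schedules are local, the statement holds with $R_k$ in place of $R_{k,\eps}$.
\end{theorem}

\begin{corollary}
Let the schedules be local and let $N$ be as in Theorem~\ref{thm:main}. Suppose that the buyers consist of $k\ge2$ copies of a population whose optimal gain, under the same schedules, is $g$ per buyer. Then the expected gain per buyer of the mechanism is at least $g-(1/\beta(k)-1+\eps)D$.
\end{corollary}
Indeed, $k$ copies of an optimal allocation of the smaller population form an allocation with $R_k-K=gN$ and $K\le DN$.

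The next result shows that $\beta(k)$ is the right constant, even under much weaker requirements.

\begin{theorem}
\label{thm:lower}
Let $k>1$ and $\gamma>\beta(k)$. Consider one item and one vendor besides the null vendor, who offers a unit discount at demand $\lfloor N/k\rfloor$. There are a base price and a distribution of valuations, both independent of $N$, for which the regret for buying has mean less than $\gamma$ and the following holds. If valuations are drawn independently from this distribution, then every mechanism that is Bayesian incentive compatible, interim individually rational and free of expected deficit triggers the discount with probability $e^{-\Omega(N)}$.
\end{theorem}
In this market the allocation in which everybody buys has $\E[R_k-K/\gamma]=\Omega(N)$, while the expected gain of the mechanism is at most $Ne^{-\Omega(N)}$. Thus not even a constant fraction of $R_k-K/\gamma$ can be guaranteed.

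One might try to prove Theorem~\ref{thm:main} by finding rebates that suit the population, and then repairing the rare failures of truthfulness or budget balance. Such a repair is impossible in general.

\begin{theorem}
\label{thm:gap}
For infinitely many $N$ there are a market with two items, one vendor besides the null vendor and a bundle discount of $2$, and a population of $N$ valuations, with the following properties. Offering one uniform rebate for the purchase of a single item attracts $\Omega(N)$ more buyers than each threshold needs, and paying it to those needed leaves $\Omega(N)$ of the discount unspent. Yet, if the valuations are dealt to the buyers in uniformly random order, every admissible mechanism triggers the discount with probability $e^{-\Omega(N)}$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:gap} are proved in Sections~\ref{sec:lower} and~\ref{sec:gap}. The rest of this section derives Theorem~\ref{thm:main} from a statement about a single deal.

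\paragraph*{Conventions}
We scale money so that $D=1$, and set
$$
\delta=\frac{\eps^2}{20J},\qquad H=\frac{2}{\delta^2},\qquad \ell=\lceil\sqrt N\rceil .
$$
In the proof of Theorem~\ref{thm:main}, $o(1)$ denotes a quantity of absolute value at most $(J/\eps)^{O(1)}N^{-1/5}$, uniformly over schedules and reports, and $o(N)$ means $N\cdot o(1)$. We take $C_0$ so large that each of the finitely many $o(1)$ terms below is smaller than $\delta$.

\paragraph*{Deals}
A \emph{deal} is a pair $(k,m)$, where $k\in[1+\eps,1/\eps]$ and $m\in\mathbb N^{\Ch}$ has sum $N$. Let $n(m)$ be the demand array when $m_j$ buyers have choice $j$. For a given deal we write
$$
\beta=\beta(k),\qquad d_j=d_j\bigl(n(m)/k-\eps N\mathbf 1\bigr),\qquad R=\sum_jd_jm_j,\qquad R'=R-\eps N .
$$
Note that $\beta\ge\eps/2$. Monotonicity gives the following property.
\begin{quote}
$(*)$ If at least $m_j/k-\eps N/J$ buyers have choice $j$, for every $j$, then the discount on each choice $j$ is at least $d_j$.
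\end{quote}

A \emph{fractional assignment} of a set $\A\subseteq\B$ is an array $x_{bj}\ge0$ with $\sum_jx_{bj}\le1$ for each $b\in\A$. Let $X_j=\sum_bx_{bj}$ and $K_x=\sum_{b,j}x_{bj}r_{bj}$. We measure the cost of the deal by
\begin{equation}
\label{eq:primal}
\kappa_\A(m)=\min_x\Bigl\{K_x+\frac H{2N}\sum_j\bigl((m_j-X_j)^+\bigr)^2\Bigr\}.
\end{equation}
For $z\le N$ we have $\frac H{2N}(z^+)^2=\max_{0\le w\le H}\{wz-\frac N{2H}w^2\}$. The minimax theorem therefore gives
\begin{equation}
\label{eq:dual}
\kappa_\A(m)=\max_{w\in[0,H]^{\Ch}}\Bigl\{m\cdot w-\frac N{2H}\|w\|_2^2-\sum_{b\in\A}g_w(r_b)\Bigr\},
\end{equation}
where $g_w(r_b)=\max_j(w_j-r_{bj})^+$. The \emph{margin} of the deal on $\A$ is
$$
W=\beta R'-\kappa_\A(m).
$$

\paragraph*{Schemes}
A \emph{scheme} on $\A$ maps each regret profile $r=(r_b)_{b\in\A}$ to vectors $q_b(r)\in\mathbb R_{\ge0}^{\Ch}$ and numbers $U_b(r)\ge0$. We require that
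\begin{equation}
\label{eq:ic}
U_b(r)\ge U_b(r')+q_b(r')\cdot(r'_b-r_b)
\end{equation}
whenever $r$ and $r'$ differ only in the report of $b$. Here $q_{bj}$ is the probability that $b$ is enrolled in the deal with choice $j$, and $U_b$ is her expected utility above $u_b^*$. Her expected rebate from base prices is $T_b=U_b+q_b\cdot r_b$. Condition~\eqref{eq:ic} says that $U_b$ is convex in $r_b$ with subgradient $-q_b$. An average of schemes is a scheme.

\begin{proposition}
\label{prop:scheme}
For every deal and every nonempty $\A\subseteq\B$ there is a scheme with the following property. At every regret profile there are $\pi\in[0,1]$ and $t\in[1/k,1]$ such that
\begin{itemize}
\item[(a)] $\sum_jq_{bj}\le\pi$ for all $b$, and $q_{bj}=0$ whenever $r_{bj}>H$;
\item[(b)] $\sum_bq_{bj}\ge\pi\,(tm_j-5\delta N)$ for all $j$;
\item[(c)] $\sum_bT_b\le\pi\,(tR'+3\delta N)$;
\item[(d)] if $W\ge\eps^2N$, then $\pi=1$ and $tR'-\sum_bq_b\cdot r_b\ge W/\beta-2\delta N$.
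\end{itemize}
\end{proposition}
The proof is in Section~\ref{sec:scheme}. It is essential that the errors in (b) and (c) are proportional to $\pi$, however small $\pi$ is.

\paragraph*{Proof of Theorem~\ref{thm:main}}
We define the mechanism in three stages, and then verify its properties.

\emph{Choice of the deal.} Fix a buyer $b_0$. Draw $\ell$ buyers from $\B\setminus\{b_0\}$, uniformly and with replacement. Each of them receives a reported favorite at its base price. Let $\A$ be the set of the remaining buyers other than $b_0$. Define $\tilde\kappa(m)$ by~\eqref{eq:dual}, with the sum over $\A$ replaced by $N/\ell$ times the sum over the sample. Select a deal that maximizes $R-\tilde\kappa(m)/\beta$ to within $\eps N$, and apply Proposition~\ref{prop:scheme} to this deal and $\A$.

\emph{Enrollment.} With probability $1-\pi$ nobody is enrolled. Otherwise we round $q/\pi$, which is a fractional assignment by (a). Consider the polytope of fractional assignments that vanish outside the support of $q$, and have the same $X_j$ and $K_x$ as $q/\pi$. A vertex has at most $J+1$ nonintegral rows. Indeed, each such row can move in both senses along some direction, and $J+2$ such directions would have a nonzero combination preserving the $J+1$ equations. Draw a random vertex with mean $q/\pi$, and round its nonintegral rows independently.

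Buyer $b$ is now enrolled in $j$ with probability $q_{bj}$. Let $Q$ be the sum of $d_j-r_{bj}$ over enrolled pairs $(b,j)$. Since $(J+1)H\le\delta N$, properties (a)--(c) show that each outcome of the rounding enrolls at least $tm_j-6\delta N$ buyers in $j$, with total regret at most $tR'+4\delta N$. So $(*)$ applies to it. As $t\ge\eps$, this outcome also satisfies
$$
Q\ge t\eps N-10J\delta N>0 .
$$
Hence $Q\ge0$ always. Moreover, (b) and (c) give
\begin{equation}
\label{eq:cover}
\E\,Q-\sum_bU_b=\sum_{b,j}q_{bj}d_j-\sum_bT_b\ge\pi\,(t\eps N-8J\delta N)\ge0 ,
\end{equation}
where the expectation is over the enrollment only.

\emph{Prices.} A buyer of $\A$ who is not enrolled receives a reported favorite. A buyer $b\in\A$ who receives choice $j$, whether enrolled or not, pays
$$
p_b=p^0(j)-r_{bj}-U_b\,\frac{Q}{\E\,Q}.
$$
If $\pi=0$, then $U_b=0$ by (c), and the last term is taken to be zero. Buyer $b_0$ pays whatever remains due to the vendors. She receives the choice that maximizes her reported utility under this rule, given the choices and prices of the others.

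\emph{Admissibility.} The budget is balanced by construction. A sampled buyer has utility $u_b^*$, and a buyer of $\A$ has utility $u_b^*+U_bQ/\E Q\ge u_b^*$. Hence $b_0$ has utility
$$
u_{b_0}^*+G-\sum_{b\in\A}U_b\,\frac{Q}{\E\,Q},
$$
and her choice maximizes $G$. Giving her a favorite would yield $G\ge Q$, by $(*)$ and because discounts are nonnegative. So $G\ge Q$, and~\eqref{eq:cover} shows that her utility is at least $u^*_{b_0}$. This proves stability.

For truthfulness, fix the sample. A sampled buyer cannot do better than a favorite at its base price. The report of $b_0$ determines only her own choice, which is optimized for her. If $b\in\A$ has regrets $r_b$ and reports a valuation with regrets $r_b'$, her expected utility is at most
$$
u_b^*+U_b(r')+q_b(r')\cdot(r_b'-r_b).
$$
By~\eqref{eq:ic} this is at most $u_b^*+U_b(r)$, her expected utility under the truth.

\emph{Gain.} If $W\ge\eps^2N$, then (b) and (d) give $\E Q\ge W/\beta+t\eps N-7J\delta N\ge W/\beta$. Otherwise $W/\beta\le2\eps N$. In both cases
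\begin{equation}
\label{eq:gain}
\E\,Q\ge W/\beta-2\eps N .
\end{equation}

The function $g_w(r_b)$ takes values in $[0,H]$ and is $1$-Lipschitz in $w$ for the maximum norm. Apply Hoeffding's inequality at the $(N+1)^J$ points of a grid of mesh $H/N$. With probability $1-o(1)$, the sample estimates $\sum_{b\in\B}g_w(r_b)$ to within $o(N)$ for all $w$. By~\eqref{eq:dual}, the numbers $\tilde\kappa(m)$, $\kappa_\B(m)$ and $\kappa_\A(m)$ then differ by $o(N)$ for all $m$.

Fix any allocation $\mu$ and any $k^*\in[1+\eps,1/\eps]$, and let $B=R_{k^*,\eps}(\mu)-K(\mu)/\beta(k^*)\le N$. If $m^*$ counts the choices in $\mu$, then $\kappa_\B(m^*)\le K(\mu)$. Comparing with the deal $(k^*,m^*)$, we see that the selected deal has $W/\beta\ge B-3\eps N$ with probability $1-o(1)$. Since $G\ge Q\ge0$, inequality~\eqref{eq:gain} yields $\E G\ge B-6\eps N$.

Finally, let $k^*>1/\eps$. We may assume $K(\mu)\le N$, since otherwise $B<0$. Replacing $k^*$ by $1/\eps$ does not decrease $R_{k^*,\eps}$. It increases $K(\mu)/\beta(k^*)$ by at most $2\eps N$, because $\beta(1/\eps)\ge1-\eps$. The total loss is at most $8\eps N$, so running the construction with $\eps/8$ proves the first claim. The claim for local schedules is deduced in Section~\ref{sec:local}. \hfill$\square$

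\section{Construction of the scheme}
\label{sec:scheme}

We now prove Proposition~\ref{prop:scheme}. The deal goes ahead with a probability $\pi(W)$ that depends on its margin. The presence of buyer $b$ multiplies this probability by about $e^{\lambda g_w(r_b)}$, where $w$ solves~\eqref{eq:dual} and $\lambda$ is the logarithmic derivative of $\pi$. Her menu must not depend on her report. Its enrollment probabilities, conditional on the deal going ahead, are therefore divided by this factor. Step~1 shows that this distortion does not affect what can be financed. Steps~2 and~3 build menus that realize it.

\subsection{Step 1: random rebates}

Fix a regret profile, a number $\lambda>0$ and weights $y_{bj}\in(0,1]$. Given a vector of rebates $\omega\in[0,H]^{\Ch}$, buyer $b$ \emph{picks} the choice $j$ that maximizes
\begin{equation}
\label{eq:pick}
y_{bj}\bigl(1-e^{-\lambda(\omega_j-r_{bj})}\bigr)
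\end{equation}
if the maximum is positive, and picks nothing otherwise. Ties are broken by a fixed order of $\Ch$. The \emph{scores} of $\omega$ are
\begin{equation}
\label{eq:scores}
Y_j=\sum_{b\text{ picks }j}y_{bj},\qquad P=\sum_j\omega_jY_j,\qquad C=\sum_j\ \sum_{b\text{ picks }j}y_{bj}r_{bj}.
\end{equation}
They represent enrollment, payment and regret. A \emph{lottery} is a distribution with finite support, and its scores are the expected scores.

\begin{lemma}
\label{lem:rebates}
Let $x$ be a fractional assignment such that $y_{bj}=1$ whenever $x_{bj}>0$, and suppose that $K_x/\beta\le R'\le N$. For every $\lambda>0$ there are a lottery over $[0,H]^{\Ch}$ and a number $t\in[1/k,1]$ such that
$$
Y_j\ge tX_j-\frac NH-1\ \ \text{for all }j,\qquad P\le tR'+1,\qquad tR'-C\ge R'-\frac{K_x}\beta-1 .
$$
\end{lemma}
The proof is given in Section~\ref{sec:rebates}.

\subsection{Step 2: the probability of going ahead}

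Let $x$ solve~\eqref{eq:primal}, and let $w$ be the unique solution of~\eqref{eq:dual}. They form a saddle point, so
\begin{equation}
\label{eq:cs}
x_{bj}>0\quad\Longrightarrow\quad w_j-r_{bj}=g_w(r_b).
\end{equation}
In particular, $x_{bj}>0$ implies $r_{bj}\le H$. If $W>0$, then $\kappa_\A(m)<\beta R'\le N$, and~\eqref{eq:primal} gives
\begin{equation}
\label{eq:near}
K_x\le\beta R',\qquad X_j\ge m_j-N\sqrt{2/H}=m_j-\delta N .
\end{equation}
Let $W_b$ and $w^b$ be the margin and the dual solution for $\A\setminus\{b\}$. They do not depend on $r_b$.

\begin{lemma}
\label{lem:loo}
For every $b\in\A$ we have $g_w(r_b)\le W-W_b\le g_{w^b}(r_b)\le H$ and $\|w-w^b\|_2\le H\sqrt{2/N}$.
\end{lemma}
The proof is given in Section~\ref{sec:loo}. We define
$$
\pi(z)=\min\Bigl\{1,\frac{z^+}{\eps^2N}\Bigr\}^{\sqrt N},\qquad \Psi(z)=\int_0^z\pi(z')\,dz' ,
$$
and take $\pi=\pi(W)$ in Proposition~\ref{prop:scheme}.

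Next we let the buyers agree on an approximation of $\phi=(w,W/\sqrt N)$. Put $\eta=N^{-1/4}$, and draw $\xi$ uniformly from $\{i\eta/N:0\le i<N\}$. Let $\hat\phi_b$ be obtained from $(w^b,W_b/\sqrt N)$ by rounding each coordinate down to $\xi+\eta\mathbb Z$. Let $\hat\phi$ be obtained from $\phi$ in the same way.

By Lemma~\ref{lem:loo}, the two vectors differ by at most $2H/\sqrt N$ in each coordinate before rounding. Hence $\|\hat\phi_b-\phi\|_\infty\le2\eta$ always. Moreover, $\hat\phi_b=\hat\phi$ for all $b$, unless a grid point lies within $2H/\sqrt N$ of one of the $J+1$ coordinates of $\phi$. This exception has probability $o(1)$.

\subsection{Step 3: the menus}

Draw a second sample $S$ of $\ell$ buyers from $\A$, uniformly, with replacement, and independently of $\xi$. We define a scheme for each value of $(\xi,S)$. The scheme of Proposition~\ref{prop:scheme} is their average.

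Buyers in $S$ have $q_b=0$ and $U_b=0$. For $b\notin S$, write $\hat\phi_b=(\hat w,\hat z)$. There are two cases, and the report of $b$ has no influence on which one applies to her.

\paragraph*{Decisive buyers}
If $\hat z\le\delta$, we set
$$
U_b=\Psi(W)-\Psi(W_b),\qquad q_b=\pi(W)\,x_b .
$$
By~\eqref{eq:primal}, $W$ is convex in $r_b$ with subgradient $-x_b$. As $\Psi$ is convex and nondecreasing, \eqref{eq:ic} holds. Lemma~\ref{lem:loo} gives $0\le U_b\le H\pi(W)$. Together with~\eqref{eq:cs}, this shows that (a) holds and that $T_b\le2H\pi(W)$.

\paragraph*{Other buyers}
If $\hat z>\delta$, let $\lambda=1/\hat z<1/\delta$. An \emph{offer} is a pair $(\theta,\omega)$ with $\|\theta-\hat w\|_\infty\le2\eta$ and $\omega\in[0,H]^{\Ch}$. Under this offer, buyer $b$ picks the first $j$ that maximizes
\begin{equation}
\label{eq:offer}
f_j(r_b)=e^{\lambda\theta_j}\bigl(e^{-\lambda r_{bj}}-e^{-\lambda\omega_j}\bigr),
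\end{equation}
provided that the maximum is positive. We set
$$
U_b=\frac{(1-\delta)\,\pi(W_b)}{\lambda}\,\max_jf_j(r_b)^+,\qquad
q_{bj}=(1-\delta)\,\pi(W_b)\,e^{\lambda(\theta_j-r_{bj})}\ \text{ if $b$ picks $j$},
$$
and all other $q_{bj}$ are zero. The function $U_b$ is a maximum of smooth convex functions of $r_b$, one of which is zero, and $-q_b$ is the gradient of one that attains the maximum. So~\eqref{eq:ic} holds. If $b$ picks $j$, then $r_{bj}<\omega_j\le H$ and
\begin{equation}
\label{eq:pay}
T_b=q_{bj}\Bigl(r_{bj}+\frac{1-e^{-\lambda(\omega_j-r_{bj})}}{\lambda}\Bigr)\le q_{bj}\,\omega_j .
\end{equation}

Define the weights
$$
y_{bj}=e^{\lambda(w_j-r_{bj}-g_w(r_b))},\qquad \hat y_{bj}=e^{\lambda(\hat w_j-r_{bj}-g_{\hat w}(r_b))}.
$$
Both lie in $(0,1]$, and $\hat y_{bj}=(1+o(1))y_{bj}$.

\begin{lemma}
\label{lem:tilt}
For every regret profile, every $\xi$ and every offer, a buyer $b\notin S$ with $\hat z>\delta$ who picks $j$ has
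$$
q_{bj}=(1-\delta+o(1))\,\pi(W)\,\hat y_{bj}\le\pi(W)\,\hat y_{bj}.
$$
\end{lemma}
The proof is given in Section~\ref{sec:tilt}. Thus (a) and the bound $T_b\le2H\pi(W)$ hold in this case too.

It remains to select the offer. The scores of an offer are defined by~\eqref{eq:scores}, applying the picks~\eqref{eq:offer} and the weights $\hat y$ determined by $(\hat w,\hat z)$ to all buyers of $\A$. Its \emph{estimated} scores use instead $|\A|/\ell$ times the sums over $S$. Consider all lotteries over offers and all $t\in[1/k,1]$ whose estimated scores satisfy
\begin{equation}
\label{eq:select}
Y_j\ge tm_j-3\delta N\ \ \text{for all }j,\qquad P\le tR'+\delta N .
\end{equation}
Select a pair that maximizes the estimate of $tR'-C$ to within $\delta N$, and average $q_b$ and $U_b$ over its lottery. If there is no such pair, set $q_b=0$ and $U_b=0$. The selection is made by one fixed rule, as a function of $(\hat w,\hat z)$ and of the reports in $S$. It does not depend on $r_b$, so we have defined a scheme.

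\paragraph*{Proof of Proposition~\ref{prop:scheme}}
Property (a) was checked above. Fix a regret profile. If $W\le0$, then every $W_b\le0$, all $q_b$ and $U_b$ vanish, and $\pi=0$. We may therefore assume $W>0$.

We first show that the estimates are accurate. Fix $\xi$, and suppose that $\hat\phi=(\hat w,\hat z)$ has $\hat z>\delta$. A pick is determined by at most $J^2$ comparisons of the form $f_j\ge f_{j'}$ or $f_j>0$. Each comparison asks whether the point $(e^{-\lambda r_{bj}},e^{-\lambda r_{bj'}})$ lies in a half-plane. Half-planes cut at most $N^2$ subsets from $N$ points. So all the offers together produce at most $N^{2J^2}$ patterns of picks on $\A$.

For a given pattern, each $Y_j$ and $C$ is a sum of fixed terms in $[0,H]$. By Hoeffding's inequality, its estimate errs by more than $HJN^{4/5}$ with probability at most $2\exp(-2J^2N^{1/10})$. By a union bound, and since $P=\omega\cdot Y$, with probability $1-o(1)$ all scores of all lotteries are estimated to within $o(N)$.

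Call $(\xi,S)$ \emph{good} if $\hat\phi_b=\hat\phi$ for all $b$ and, in case $\hat z>\delta$, the estimates have this accuracy. A pair is good with probability $1-o(1)$.

Suppose that the pair is good and $\hat z\le\delta$. Then $W\le2\delta\sqrt N<\eps^2N$, so
$$
U_b\le\Psi(W)=\frac{\pi W}{\sqrt N+1}\le2\delta\pi .
$$
Take $t=1$. By~\eqref{eq:near},
$$
\sum_bq_{bj}\ge\pi\,(m_j-\delta N-\ell),\qquad \sum_bT_b\le\pi\,(K_x+2\delta N)\le\pi\,(R'+2\delta N).
$$

Suppose instead that the pair is good and $\hat z>\delta$. By~\eqref{eq:cs} and~\eqref{eq:near}, Lemma~\ref{lem:rebates} applies to $x$ and the weights $y$. Every pair $(w,\omega)$ is an offer, and its picks are those of~\eqref{eq:pick}, since \eqref{eq:pick} and~\eqref{eq:offer} differ by the factor $e^{\lambda g_w(r_b)}$. Passing from $y$ to $\hat y$, and then to the estimates, changes each score by $o(N)$. Hence the lottery of Lemma~\ref{lem:rebates} satisfies~\eqref{eq:select}, and its estimated objective is at least
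$$
R'-K_x/\beta-o(N)\ge W/\beta-o(N).
$$
It follows that a lottery and a number $t$ are selected, and they are the same for all $b\notin S$. Lemma~\ref{lem:tilt} and~\eqref{eq:pay} now give
\begin{align*}
\sum_bq_{bj}&\ge\pi\,\bigl(tm_j-4\delta N-o(N)\bigr),\\
\sum_bT_b&\le\pi\,\bigl(tR'+\delta N+o(N)\bigr),\\
\sum_bq_b\cdot r_b&\le\pi\,\bigl(tR'-W/\beta+\delta N+o(N)\bigr).
\end{align*}
If $W\ge\eps^2N$, then $\pi=1$ and every good pair falls in this second case.

For a pair that is not good, take $t=1$. We still have $q_{bj}\ge0$ and $q_b\cdot r_b\le T_b\le2H\pi$. Since $m_j$, $R'$ and $W/\beta$ lie in $[0,N]$, these pairs change the averaged bounds by at most $\pi\cdot o(N)$. The number $\pi$ does not depend on $(\xi,S)$. Averaging, and replacing $t$ by its mean, proves (b), (c) and (d). \hfill$\square$

\section{Discussion}
\label{sec:discussion}

With known valuations, an allocation can be sustained by subsidies exactly when $K\le R$. Theorems~\ref{thm:main} and~\ref{thm:lower} identify the counterpart of this condition for private valuations in large markets with local schedules. A gain is guaranteed as soon as some allocation has $K<\beta(k)R_k$ by a margin linear in $DN$, and no larger constant has this property.

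The result has limitations. Our prices are stable, but they need not be rational or fair in the sense of~\cite{ccf}. In particular, one buyer collects the unspent part of the discount, although she can be drawn at random. We claim no bound on the running time. The required number of buyers is polynomial in $M^c$, which is the length of a valuation, and we have not optimized the exponent.

Theorem~\ref{thm:gap} shows that admissible mechanisms cannot match uniform rebates on each population separately. It is open to characterize the populations that they can serve. It is also open whether $\beta(k)$ can be attained with truthfulness in every realization, and what the right guarantee is when different vendors have different slack.

\section{Proof of Lemma~\ref{lem:rebates}}
\label{sec:rebates}

We first bound a linear combination of the scores. Fix $L\in[0,H]^{\Ch}$ and $\alpha\in[0,1]$, and let
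$$
V=\sup_{\omega\in[0,H]^{\Ch}}\bigl\{L\cdot Y-(1-\alpha)P-\alpha C\bigr\}.
$$
We claim that there is a number $t$ with $\max\{\alpha,1/k\}\le t\le1$ such that
\begin{equation}
\label{eq:lagr}
V\ge t\,\bigl(L\cdot X-K_x/\beta\bigr).
\end{equation}

For $y\in(0,1]$ and $z\ge0$, define
$$
h(y,z)=-\frac1\lambda\ln\bigl(1-y+ye^{-\lambda z}\bigr).
$$
This is the certainty equivalent, under constant absolute risk aversion $\lambda$, of receiving $z$ with probability $y$. Since $e^{-\lambda z}\le1-y+ye^{-\lambda z}$, we have
\begin{equation}
\label{eq:h}
h(y,0)=0,\qquad h(1,z)=z,\qquad 0\le\frac{\partial h}{\partial z}\le y .
\end{equation}
For $\sigma\in[0,1]$, consider the rebates $\omega=(1-\sigma)L$ with their scores $Y,P,C$, and let
$$
Z(\sigma)=\sum_b\max_j\,h\bigl(y_{bj},((1-\sigma)L_j-r_{bj})^+\bigr).
$$
The function $Z$ is Lipschitz, and $Z(1)=0$. As $h$ is an increasing function of $y(1-e^{-\lambda z})$, the pick of each buyer attains her maximum, and a buyer who picks nothing contributes zero. By~\eqref{eq:h}, we get $Z(\sigma)\le P-C$.

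Keeping the picks fixed while $\sigma$ increases to $\sigma'$ shows, again by~\eqref{eq:h}, that $Z(\sigma)-Z(\sigma')\le(\sigma'-\sigma)L\cdot Y$. So $-Z'(\sigma)\le L\cdot Y$ almost everywhere. Since $P=(1-\sigma)L\cdot Y$, for almost every $\sigma$ we obtain
$$
V\ge\sigma L\cdot Y+\alpha(P-C)\ge-\sigma Z'+\alpha Z=-\sigma^{1+\alpha}\bigl(\sigma^{-\alpha}Z\bigr)' .
$$
Let $a=1-\beta$. Dividing by $\sigma^{1+\alpha}$ and integrating over $[a,1]$ gives $Z(a)\le VI$, where
$$
I=a^\alpha\int_a^1\sigma^{-1-\alpha}\,d\sigma=\int_a^1z^{\alpha-1}\,dz .
$$
On the other hand, $y_{bj}=1$ on the support of $x$, so
$$
Z(a)\ge\sum_{b,j}x_{bj}(\beta L_j-r_{bj})=\beta L\cdot X-K_x .
$$
Thus~\eqref{eq:lagr} holds with $t=\beta/I$. By~\eqref{eq:beta} we have $\beta\le I\le\ln(1/a)=k\beta$. Also $\alpha I=1-a^\alpha\le\beta$. Hence $t$ lies in the stated range.

Now let $\Gamma=R'-K_x/\beta\ge0$, and let $\mathcal Z$ be the closed convex hull of the score vectors $(Y,P,C)$, which is compact. Consider the zero-sum game in which the maximizer chooses $(Y,P,C)\in\mathcal Z$ and $t\in[1/k,1]$, the minimizer chooses $(L,\alpha)\in[0,H]^{\Ch}\times[0,1]$, and the payoff is
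$$
L\cdot(Y-tX)+tR'-(1-\alpha)P-\alpha(C+\Gamma).
$$
The payoff is affine in the move of each player. By~\eqref{eq:lagr}, against any $(L,\alpha)$ the maximizer can obtain at least $(t-\alpha)\Gamma\ge0$. By the minimax theorem, some move of the maximizer has nonnegative payoff against all $(L,\alpha)$.

Taking $L=0$ with $\alpha=0$ and $\alpha=1$ gives $P\le tR'$ and $tR'-C\ge\Gamma$. Taking $\alpha=0$ and $L$ equal to $H$ times the $j$-th unit vector gives $H(Y_j-tX_j)\ge P-tR'\ge-N$. Finally, every point of $\mathcal Z$ is within $1$, in each coordinate, of the scores of a lottery. \hfill$\square$

\section{Proof of Lemma~\ref{lem:loo}}
\label{sec:loo}

Let $\Phi$ be the objective of~\eqref{eq:dual} for $\A\setminus\{b\}$. Then $w^b$ maximizes $\Phi$, and $w$ maximizes $w'\mapsto\Phi(w')-g_{w'}(r_b)$. We have
$$
W-W_b=\Phi(w^b)-\Phi(w)+g_w(r_b).
$$
This is at least $g_w(r_b)$ by the optimality of $w^b$, and at most $g_{w^b}(r_b)\le H$ by the optimality of $w$. In particular $\Phi(w^b)-\Phi(w)\le H$. Strong concavity gives $\Phi(w^b)-\Phi(w)\ge\frac N{2H}\|w-w^b\|_2^2$, and the second claim follows. \hfill$\square$

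\section{Proof of Lemma~\ref{lem:tilt}}
\label{sec:tilt}

Every $z\in[W_b,W]$ satisfies $\delta<\hat z\le z/\sqrt N\le\hat z+2\eta$. Therefore $\sqrt N/z=\lambda+o(1)$. For $z<\eps^2N$, the derivative of $\ln\pi(z)$ is $\sqrt N/z$. For $z>\eps^2N$ it is zero, which differs from $\sqrt N/z$ by at most $1/(\eps^2\sqrt N)$. So the derivative is $\lambda+o(1)$ almost everywhere on $[W_b,W]$.

By Lemma~\ref{lem:loo}, this interval has length $g_w(r_b)+o(1)$, and its length is at most $H$. It follows that
$$
\pi(W_b)=\pi(W)\,e^{-\lambda g_w(r_b)+o(1)} .
$$
Substitute this into the definition of $q_{bj}$. The claim follows because $\lambda<1/\delta$, and because $\theta$ and $w$ are both within $2\eta$ of $\hat w$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main} for local schedules}
\label{sec:local}

We apply the first claim of the theorem with $\eps'=\eps^6/(12800J)$. This only requires a larger $C_0$. Fix $\mu$ and $k\ge1+\eps$. As before, we may assume $K(\mu)\le N$. Since $1/\beta(5/\eps)\le1+\eps/4$, we may also assume $k\le5/\eps$, at a loss of $\eps N/4$.

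Let $k'=k-\eps^3/128\ge1+\eps/2$. As $\beta$ is $2$-Lipschitz and $\beta(k')\ge\eps/4$, we have
$$
K(\mu)/\beta(k')\le K(\mu)/\beta(k)+\eps N/4 .
$$
The choices that $\mu$ gives to fewer than $\eps N/(4J)$ buyers contribute at most $\eps N/4$ to $R_k(\mu)$. For any other choice $j$, locality implies that each coordinate $z$ of $n(\mu)$ on which $d_j$ depends is at least $\eps N/(4J)$. For such a coordinate,
$$
\frac z{k'}-\frac zk\ge\frac{z(k-k')}{k^2}\ge\eps'N .
$$
Hence $R_{k',\eps'}(\mu)\ge R_k(\mu)-\eps N/4$. The first claim, applied to $\mu$ and $k'$, gives the result with a total loss of at most $(3\eps/4+\eps')N\le\eps N$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Let $\beta=\beta(k)$ and $a=1-\beta$, so that $ka<1$. Choose the base price $L$ such that
$$
1<L(1-ka)<\gamma/\beta .
$$
A buyer values the item at $L-r$, where her regret $r$ has the distribution function
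$$
F(z)=\frac{aL}{L-z},\qquad 0\le z\le\beta L .
$$
This distribution has an atom of mass $a$ at zero. Elsewhere it has a density $f$, which satisfies $zf(z)+F(z)=Lf(z)$. By~\eqref{eq:beta}, its mean is
$$
\int_0^{\beta L}(1-F(z))\,dz=\beta L-aL\ln(1/a)=\beta L(1-ka)<\gamma .
$$

Let $x_b(r)$ be the interim probability that $b$ buys. Incentive compatibility and individual rationality imply that her interim utility is at least $\int_r^{\beta L}x_b(z)\,dz$~\cite{myerson}. Her rebate from the base price equals her utility plus the regret that she incurs. Its expectation is therefore at least
$$
\int_0^{\beta L}\bigl(zf(z)+F(z)\bigr)x_b(z)\,dz=L\cdot\Pr[b\text{ buys and has }r>0].
$$
Let $\tau=\lfloor N/k\rfloor$. Let $n$ be the number of purchases, and let $N_0$ be the number of buyers with $r=0$. The expected rebates cannot exceed the expected discount, so
$$
\Lambda=n\,\mathbf 1[n\ge\tau]-L\,(n-N_0)^+\qquad\text{satisfies}\qquad\E\,\Lambda\ge0 .
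$$

Put $\Delta=(L-1)/k-La$, which is positive by the choice of $L$. Let $\mathcal E$ be the event that $N_0>(a+\Delta/(2L))N$. By Hoeffding's inequality, $\Pr[\mathcal E]=e^{-\Omega(N)}$. We always have $\Lambda\le N$, and $\Lambda\le0$ if $n<\tau$. If $n\ge\tau$ and $\mathcal E$ fails, then for large $N$
$$
\Lambda\le LN_0-(L-1)\tau\le-\Delta N/2+L\le-\Delta N/3 .
$$
Thus $\E\Lambda\ge0$ forces $\Pr[n\ge\tau]\le(1+3/\Delta)\Pr[\mathcal E]=e^{-\Omega(N)}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gap}}
\label{sec:gap}

Let $\zeta=10^{-6}$, let $\tau$ be a multiple of $10^6$, and let $N=(3+2\zeta)\tau$. The vendor sells items $A$ and $B$ at base price $3N$ each. She discounts the bundle by $2$ when both demands reach $2\tau$. We write $\infty$ for a regret of $3N$. An admissible mechanism never assigns a choice with this reported regret, because the gain would be negative.

There are $\tau$ loyal buyers, with regret $0$ for the bundle and $\infty$ for every other choice. All other buyers have regret $0$ for buying nothing and $\infty$ for the bundle. Their regrets for $A$ alone and for $B$ alone are of three types:
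$$
\mathsf A=(1-\zeta,\ \infty),\qquad \mathsf B=(\infty,\ 1-\zeta),\qquad \mathsf F=\bigl(1-\zeta-\tfrac1{20},\ 0\bigr).
$$
All these regrets arise from nonnegative valuations. The population of the theorem consists of the loyal buyers and of $(1+\zeta)\tau$ buyers of each of the types $\mathsf A$ and $\mathsf B$. A rebate of $1-\zeta/2$ attracts all of the latter. Paying it to $\tau$ buyers of each type triggers the discount and leaves $\zeta\tau$ unspent.

Take an admissible mechanism, and apply it after permuting the buyers uniformly at random. The result is admissible and anonymous. We change buyers to type $\mathsf F$ one at a time: first $\tau/2$ buyers of type $\mathsf A$, and then $\tau/20$ buyers of type $\mathsf B$. After $i$ changes, let $\pi_i$ be the probability that the discount is triggered, and let $U_i$ be the expected utility of a buyer of type $\mathsf F$. Let $l=(i-\tau/2)^+$.

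When the discount is triggered, it is worth $2\tau$. At least $\tau$ buyers then buy $A$ alone, and at least $\tau$ buy $B$ alone. The former have type $\mathsf A$ or $\mathsf F$, so at most $\zeta\tau+l$ of the latter have type $\mathsf F$. The total regret is thus at least
$$
(1-\zeta)\tau-\frac i{20}+(1-\zeta)(\tau-\zeta\tau-l).
$$
Without the discount the gain is zero. Stability and budget balance therefore give
\begin{equation}
\label{eq:rent}
i\,U_i\le\pi_i\Bigl(3\zeta\tau+\frac i{20}+l\Bigr).
\end{equation}

Let $1\le i\le\tau/2$. After $i-1$ changes, a buyer of type $\mathsf A$ buys $A$ with probability at least
$$
\pi_{i-1}\,\frac{\tau-i+1}{(1+\zeta)\tau-i+1}\ge\frac{\pi_{i-1}}{1+2\zeta}.
$$
A buyer of type $\mathsf F$ can report $\mathsf A$, so $U_i\ge\pi_{i-1}/(20(1+2\zeta))$. By~\eqref{eq:rent},
$$
\pi_{i-1}\le(1+2\zeta)\Bigl(1+\frac{60\zeta\tau}i\Bigr)\pi_i .
$$
Multiplying these inequalities, and using $\ln(1+z)\le\sqrt z$, we get
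$$
\pi_0\le e^{(\zeta+\sqrt{120\zeta})\tau}\,\pi_{\tau/2}\le e^{0.011\tau}\,\pi_{\tau/2}.
$$

Now let $\tau/2<i\le\tau/2+\tau/20$. After $i-1$ changes, a buyer of type $\mathsf B$ buys $B$ with probability at least $\pi_{i-1}(0.95-\zeta)/(1+\zeta)$. A buyer of type $\mathsf F$ can report $\mathsf B$, and she saves the regret $1-\zeta$ whenever she buys. So $U_i\ge0.9\,\pi_{i-1}$. The right side of~\eqref{eq:rent} is at most $0.1\,\tau\pi_i$, and hence $\pi_i\ge4\pi_{i-1}$.

Probabilities are at most one, so $\pi_{\tau/2}\le4^{-\tau/20}$. We conclude that $\pi_0\le e^{0.011\tau}4^{-\tau/20}\le e^{-\tau/20}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ccf} L.~Coviello, Y.~Chen and M.~Franceschetti. Group buying with bundle discounts: computing efficient, stable and fair solutions. arXiv:1506.00682, 2015.

\bibitem{mp} G.~Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57, 1990.

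\bibitem{lb} T.~Lu and C.~Boutilier. Matching models for preference-sensitive group purchasing. In \emph{ACM Conference on Electronic Commerce}, 2012.

\bibitem{ms} H.~Moulin and S.~Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18, 2001.

\bibitem{do} S.~Dobzinski and S.~Ovadia. Combinatorial cost sharing. In \emph{ACM Conference on Economics and Computation}, 2017. arXiv:1704.08480.

\bibitem{myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem{xx} J.~Xi and H.~Xie. Strength in numbers: robust mechanisms for public goods with many agents. arXiv:2101.02423, 2021.

\bibitem{ab} E.~Azevedo and E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies}, 86, 2019.

\bibitem{bk} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 86, 1996.

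\bibitem{agn} N.~Anari, G.~Goel and A.~Nikzad. Mechanism design for crowdsourcing: an optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{IEEE Symposium on Foundations of Computer Science}, 2014. arXiv:1405.2452.

\bibitem{rz} A.~Rubinstein and J.~Zhao. Beyond worst-case budget-feasible mechanism design. arXiv:2211.08711, 2022.

\bibitem{bs} D.~Bergemann and K.~Schlag. Pricing without priors. \emph{Journal of the European Economic Association}, 6, 2008.

\bibitem{bbhm} M.-F.~Balcan, A.~Blum, J.~Hartline and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{gh} A.~Goldberg and J.~Hartline. Competitiveness via consensus. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2003.

\bibitem{faltings} B.~Faltings. A budget-balanced, incentive-compatible scheme for social choice. In \emph{Agent-Mediated Electronic Commerce VI}, 2004.

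\end{thebibliography}

\end{document}
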